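# Unperturbed Schelling segregation in three dimensions: the edge of the static phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unperturbed Schelling model on the three dimensional torus of side $n$, started from fair coin tosses, with neighbourhood radius $w\to\infty$. Barmpalias, Elwes and Lewis-Pye showed that almost no node changes type when both intolerances are constants below $1/4$. We determine how far this can be improved, up to logarithmic factors in the second order term. The model is static almost everywhere, for every $n$, when both intolerances are at most $1/4+w^{-3/2}(\log w)^{-10}$. If one of them is instead in $[1/4+w^{-3/2}\log w,\,1/2)$, then the more tolerant type takes over almost everywhere on all sufficiently large tori. There is a further transition when this larger intolerance is $1/4+a/w$: takeover needs a torus doubly exponential in $w$ if $0<a<1/8$, whereas a side length exponential in a power of $w$ suffices if $a>1/8$.

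## 1. Introduction

Schelling [S] introduced his models to show that mild preferences about one's neighbours can segregate a city. In the version studied here, each node of a grid holds an individual of one of two types. An individual who sees too small a proportion of its own type within distance $w$ is replaced by one of the other type, and the proportion it requires is its *intolerance*. No noise is added, so the process stops at one of a great many absorbing states. The first question is whether that state differs appreciably from the initial one.

### 1.1. Our contribution

Rigorous work on the unperturbed model includes [BIKK] for one dimension, [IKLZ, OF1, OF2] for the segregated regions in the plane, and [HS] for scaling limits at intolerance $1/2$. The three dimensional model, with intolerances $\tau_\alpha,\tau_\beta$ for the two types, was analysed by Barmpalias, Elwes and Lewis-Pye [BEL]. They proved that it is static almost everywhere for fixed $\tau_\alpha,\tau_\beta<1/4$. They also proved that $\beta$ takes over when $0.3897\ldots<\tau_\alpha<1/2$ and $\tau_\beta$ is sufficiently smaller. Much earlier, Durrett and Steif [DS] had proposed, in the language of threshold voter systems, that $1/4$ is the critical value for equal intolerances in dimensions above one.

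We let the intolerances depend on $w$, and show that the bound $1/4$ in the static theorem of [BEL] can be raised to
$$1/4+w^{-3/2+o(1)}$$
and no further. The main work is the construction behind the lower bound. It produces infinite stable slabs whose faces are staircases of sparse lattice planes, with every step held in place by fluctuations of the initial configuration. We also show that the size of torus needed for takeover jumps from exponential to doubly exponential at $1/4+1/(8w)$.

### 1.2. Related models

*Bootstrap percolation.* If only one type can change, the process is a bootstrap percolation. Our lower bound on the size of the torus uses the box merging argument of Aizenman and Lebowitz [AL]. Our proof of takeover borrows from Gravner and Holroyd [GH] the idea of following growth along a surface which avoids all obstacles. Such surfaces come from the Lipschitz percolation of [DDGHS].

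*Elastic lines.* Larkin and Ovchinnikov [LO] predicted the force which an elastic object can withstand in a weak random medium, and their prediction guides our choice of scales. Dondl, Jesenko and Scheutzow [DJS] built pinned lines in a medium of mean zero by working from left to right and maximising the slope. Lemma 2.2 uses a version of that idea. We prove everything that we need from these areas.

### 1.3. The model

The nodes are the elements of $\mathbb Z_n^3$, where $n>2w$. Initially they are independently of type $\alpha$ or $\beta$, each with probability $1/2$. The *neighbourhood* $\mathcal N(u)=\{v:\|u-v\|_\infty\le w\}$ has $N=(2w+1)^3$ elements. An $\alpha$ node is *unhappy* if its neighbourhood has fewer than $\tau_\alpha N$ nodes of type $\alpha$, and similarly for $\beta$. We always take $\tau_\alpha,\tau_\beta<1/2$.

Unhappy nodes change type one at a time until none is left. Each change increases the number of neighbouring pairs of equal type, so the process terminates. Our results hold for every order of changes, including the order used in [BEL].

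**Definition 1.1 (Behaviours).** The model is *static almost everywhere* if the probability that a given node ever changes type tends to $0$ as $w\to\infty$. Type $\beta$ *takes over almost everywhere* if the probability that a given node is finally of type $\beta$ tends to $1$. Here $n,\tau_\alpha,\tau_\beta$ may depend on $w$.

#### Main theorems

Put
$$\tau_-=\tfrac14+w^{-3/2}(\log w)^{-10},\qquad \tau_+=\tfrac14+w^{-3/2}\log w .$$

**Theorem 1.2 (The edge of the static phase).** *Suppose that $\tau_\beta\le\tau_-$.*

(a) *If $\tau_\alpha\le\tau_-$, then the model is static almost everywhere, however $n$ depends on $w$.*

(b) *If $\tau_+\le\tau_\alpha<1/2$ and $n\ge\exp\exp(w^{200})$, then $\beta$ takes over almost everywhere.*

**Theorem 1.3 (The size of the torus).** *Fix $a>0$.*

(a) *Let $a<1/8$ and $c=(1-8a)^2/20$. If $\tau_\alpha,\tau_\beta\le 1/4+a/w$ and $n\le\exp\exp(cw)$, then the model is static almost everywhere.*

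(b) *Let $a>1/8$. If $\tau_\beta\le\tau_-$, $\ 1/4+a/w\le\tau_\alpha<1/2$ and $n\ge\exp(w^{200})$, then $\beta$ takes over almost everywhere.*

The exponents $10$ and $200$ have not been optimised. We do not locate the transition between $\tau_-$ and $\tau_+$, and we prove no takeover result when both intolerances exceed $\tau_-$.

### 1.4. Further notation and terminology

Throughout, $w$ is large and $\lambda=\lceil\log w\rceil$. An event is *overwhelmingly likely* if it fails with probability $O(w^{-C})$ for every constant $C$. Distances are Euclidean unless stated otherwise.

We may assume $n\ge e^w$. This is automatic in both clauses (b). In both clauses (a), a node is initially unhappy with probability $e^{-\Omega(w^3)}$, so on a smaller torus the process is unlikely to start at all. We extend configurations periodically to $\mathbb Z^3$, and take the given node to be the origin.

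Following [BEL], a set $A\subseteq\mathbb Z^3$ is *$\beta$-stable* if, for every $u\in A$, the set $\mathcal N(u)\cap A$ initially contains at least $\tau_\beta N$ nodes of type $\beta$. No $\beta$ node of such a set ever changes, since none can be the first to do so.

In Sections 2 and 5 we allow the types to be independent and identically distributed with probabilities $1/2+O(w^{-3})$. Let $X(A)$ be the number of $\beta$ nodes in $A$ minus its expectation. A subset $A$ of a neighbourhood then has $|A|/2+X(A)+O(1)$ nodes of type $\beta$.

A node $u$ is *regular* if $|X(A)|\le\lambda\sqrt{|A|}$ whenever $A$ is the intersection of a half-space with an axis-parallel box contained in $\mathcal N(u)$. There are polynomially many such sets. By Hoeffding's inequality, a given node is overwhelmingly likely to be regular.

### 1.5. Overview of the proof

Consider a node on the flat boundary of a region taken over by the other type. It sees about $N/4$ nodes of its own type, with fluctuations of order $w^{3/2}$. If the boundary is a lattice plane with $M$ nodes in each neighbourhood, the count has a bonus of $M/4$. For coordinate planes the bonus is about $w^2\approx N/(8w)$, which explains Theorem 1.3.

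On a very large torus the bonus is not enough. Somewhere a hole opens in the exposed layer. At its edge, which we call a *step*, half of the layer is missing and the bonus is lost. So the question is whether steps move.

A step behaves like an elastic line of stiffness $M$ in noise of size $w^{3/2}$. According to the prediction of [LO], it should withstand a threshold which exceeds $N/4$ by about
$$M\,(w^{3/2}/M)^{4/3}=w^2M^{-1/3}.$$
This grows as $M$ decreases. The best planes are therefore the sparsest ones whose bonus still dominates the noise, with $M$ slightly larger than $w^{3/2}$. Section 2 builds a stable slab from such planes. The construction has no direct planar analogue, since there a line meets a neighbourhood in at most $2w+1$ nodes, which is only the order of the noise.

Above $\tau_+$, steps move freely wherever the nodes are regular. In Section 3 we use this to grow a polygon along a surface inside a $\beta$-stable slab. Section 4 proves Theorem 1.3. Two probabilistic lemmas are deferred to Section 5.

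## 2. The proof of clause (a) of Theorem 1.2

#### Layers

Set
$$\sigma=\lambda^{-24},\quad m=\lfloor\sigma\sqrt w\rfloor,\quad r=\lfloor w/m\rfloor,\quad \ell=\lambda^{16}r,\quad \mu=\frac{r(r+1)}6,\quad \epsilon=\lambda^{-33}.$$
Thus $r\sim\lambda^{24}\sqrt w$. *Layer* $j$ consists of the nodes $(x,y,z)$ with $x+mz=j$. When $j$ is understood, we write
$$\langle k,p\rangle=(j+mk,\ \lceil wp\rceil,\ -k)\qquad(k\in\mathbb Z,\ p\in\mathbb R).$$
Two nodes of a layer are neighbours exactly when their values of $k$ differ by at most $r$ and their $y$-coordinates differ by at most $w$. So $\mathcal N(u)$ contains $M=(2r+1)(2w+1)$ nodes of the layer of $u$. Let $\mathcal N^-(u)$ be the set of its $(N-M)/2$ nodes in layers of smaller index, and define
$$\xi(k,p)=\frac{2\,X(\mathcal N^-(\langle k,p\rangle))}{(2r+1)w}.$$
If $\langle k,p\rangle$ and $\langle k,p'\rangle$ are regular, then
$$|\xi(k,p)|\le3\sigma\lambda,\qquad |\xi(k,p)-\xi(k,p')|=O\big(\sigma\lambda\min\{1,|p-p'|+1/w\}^{1/2}\big).\tag{2.1}$$
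For the second bound, note that each of the two set differences involved is the intersection of a box with the half-space $x+mz<j$.

Write $\Delta P(k)=P(k+1)-2P(k)+P(k-1)$.

**Definition 2.1 (Cups).** Let $wp_0\in\mathbb Z$ and $k_1=k_0+\lambda^3\ell$. A *cup* at $\langle k_0,p_0\rangle$ is a function $P:\{k_0,\dots,k_1\}\to\mathbb R$ such that

- (C1) $P(k_0)=p_0\le P(k_1)$ and $P(k_0+\ell)\le p_0-1$;
- (C2) $|P(k+1)-P(k)|\le\lambda^5/\ell$ for $k_0\le k<k_1$;
- (C3) $\mu\,\Delta P(k)\le\xi(k,P(k))-\epsilon$ for $k_0<k<k_1$.

A cup has to turn upwards, although the bound on its curvature has negative mean at each fixed point. The next lemma, proved in Section 5.1, says that a well chosen route achieves this.

**Lemma 2.2 (Likely cups).** *It is overwhelmingly likely that there is a cup at a given node.*

Call a node *good* if it is regular and there is a cup at it, both in the configuration and in the point reflection of the configuration through that node. Goodness is overwhelmingly likely, and by (C2) it depends only on the types within distance $w^2$. Put
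$$h_0(x,z)=w^5(x+mz)+w^{-5}z.$$
The following lemma is proved in Section 5.2.

**Lemma 2.3 (A good surface).** *With probability tending to $1$, uniformly in $n\ge e^w$, there is a $w^{-100}$-Lipschitz function $\psi:\mathbb R^2\to\mathbb R$ with $\psi(0,0)=0$ such that all nodes within distance $w^{80}$ of*
$$\Sigma=\{(x,y,z):y=h(x,z)\},\qquad h=h_0+\psi,$$
*are good.*

We fix such a surface. The next two results are deterministic.

#### Building the slab

Let $Kg(k)$ denote the average of $g(k')$ over $|k'-k|\le r$.

**Lemma 2.4 (Pinned steps).** *For each layer $j$ there is $g:\mathbb Z\to\mathbb R$ such that, for all $k$:*

(i) *$wg(k)$ is within $w^2$ of $h(j+mk,-k)-w^{70}$;*

(ii) *$|g(k')-g(k)|\le1/4$ when $|k'-k|\le r$;*

(iii) *if $p\ge g(k)$ and $\langle k,p\rangle$ is regular, then*
$$\min\{p,\ g(k)+\tfrac12\}-Kg(k)+\xi(k,p)\ge\epsilon/2 .$$

*Proof.* Let $\gamma(k)=\lceil h(j+mk,-k)-w^{70}\rceil/w$. This varies by at most $1/w$ over the domain of a cup. Choose a cup at every $\langle k,\gamma(k)\rangle$, and let $P(k)$ be the least value at $k$ of those which are defined there.

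The cup starting at $k-\ell$ gives $P(k)\le\gamma(k)-1+1/w$. A cup with an endpoint at $k$ has value at least $\gamma(k)-1/w$ there. So the minimum at $k$ is attained by a cup which is also defined at $k\pm1$, where it lies on or above $P$. It follows that $P$ satisfies (C2) and (C3) on all of $\mathbb Z$. Also $|P-\gamma|\le\lambda^8+1$.

We now pass from $\Delta$ to $K$. The identity
$$P(k+s)+P(k-s)-2P(k)=\sum_{|i|<s}(s-|i|)\,\Delta P(k+i)$$
shows that $K-I=\mu J\Delta$, where $J$ is convolution with a symmetric probability distribution on $[-r,r]$. With $F(k)=\xi(k,P(k))$, condition (C3) therefore gives $(I-K)P\ge\epsilon-JF$. Define
$$g=P-\sum_{t=0}^{w-1}K^t(I-J)F .$$
Applying $I-K$ makes the sum telescope, so
$$g-Kg+F\ \ge\ \epsilon+K^w(I-J)F.\tag{2.2}$$

We claim that $\|K^t(I-J)\|=O(1/(t+1))$ as an operator on bounded sequences. For $t\ge1$ the kernel of $K^t$ is symmetric and unimodal, and by Fourier inversion its maximum is $O(1/(r\sqrt t))$. Hence $\|(I-T_i)K^t\|=O(t^{-1/2})$ for each shift $T_i$ with $|i|\le r$. Now $I-J$ is an average of the operators $\frac12(I-T_i)(I-T_{-i})$, and splitting $K^t$ between the two factors proves the claim.

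By (2.1), the last term of (2.2) is $O(1/w)$, and $\|g-P\|_\infty=O(\sigma\lambda^2)=O(\lambda^{-22})$. This gives (i) and (ii). For (iii), let $s=\min\{p-g(k),1/2\}$. By (2.1),
$$\xi(k,p)\ge F(k)-C\sigma\lambda(\sqrt s+\lambda^{-11})$$
for a constant $C$. Since $s-C\sigma\lambda\sqrt s\ge-(C\sigma\lambda)^2$, inequality (2.2) shows that the left side of (iii) is at least $\epsilon-O(\lambda^{-34})$. ∎

**Proposition 2.5 (A stable slab).** *If $\tau_\beta\le\tau_-$, then some $\beta$-stable set contains all nodes within distance $w^{62}$ of $\Sigma$.*

*Proof.* Define $G^-$ on $\mathbb Z^2$ by $G^-(j+mk,-k)=wg(k)$, where $g$ is the function for layer $j$. Apply the same construction to the configuration and surface reflected through the origin, and reflect the result back to obtain $G^+$. Then $G^\pm$ is within $w^2$ of $h\pm w^{70}$. Let
$$A=\{(x,y,z)\in\mathbb Z^3:G^-(x,z)\le y\le G^+(x,z)\}.$$
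As $h$ is $w^6$-Lipschitz, $A$ contains the required nodes. All its nodes are good.

Take $u=(x,y,z)\in A$. By the reflection symmetry we may suppose $y\le h(x,z)$, so that all of $\mathcal N(u)$ lies below $G^+$. For $(x',y',z')\in\mathcal N^-(u)$ we have $h(x',z')\le h(x,z)-w^5+1$, and hence $G^-(x',z')<y-w$. Thus $\mathcal N^-(u)\subseteq A$.

Write $u=\langle k,p\rangle$ with $p=y/w$, and let $\bar p=\min\{p,g(k)+1/2\}$. In the layer of $u$, the set $\mathcal N(u)\cap A$ consists of one segment in the $y$-direction for each $k'$ with $|k'-k|\le r$. By (ii), this segment has at least $w(\bar p+1-g(k'))$ nodes. By regularity, half of its nodes are of type $\beta$, up to an error $O(\lambda\sqrt w)$. So the number of $\beta$ nodes in $\mathcal N(u)\cap A$ is at least
$$\frac{N-M}4+X(\mathcal N^-(u))+\frac{(2r+1)w}2\big(\bar p+1-Kg(k)\big)-O(r\lambda\sqrt w),$$
which equals
$$\frac N4+\frac{(2r+1)w}2\big(\bar p-Kg(k)+\xi(k,p)\big)-O(w\lambda^{25}).$$
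By (iii), this is at least $N/4+(\frac12-o(1))w^{3/2}\lambda^{-9}$, which exceeds $\tau_-N$. ∎

The origin lies on $\Sigma$, so with probability tending to $1$ it belongs to a $\beta$-stable set. If $\tau_\alpha\le\tau_-$, the same holds with the types exchanged. This proves Theorem 1.2(a).

## 3. The proof of clause (b) of Theorem 1.2

#### Marks

Give the nodes independent *provisional* types, with $\alpha$ having probability $\frac12(1-w^{-3})^{-2}$. Independently, give each node a *first mark* with probability $w^{-3}$, and a *second mark* with the same probability. Declare a node initially $\alpha$ if it is provisionally $\alpha$ and has no mark. This gives the correct initial distribution.

Apply Lemma 2.3 to the provisional types and condition on them, so that $\Sigma$ is fixed. Marks only add $\beta$ nodes, so the slab of Proposition 2.5 remains $\beta$-stable.

Let $S$ be the set of $\alpha$ nodes in a final configuration, and put $R=w^{60}$. A node of the slab which is marked or provisionally $\beta$ is not in $S$. By regularity, if $u$ is within distance $4R$ of $\Sigma$ and $E$ is a half-space, then
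$$|S\cap\mathcal N(u)\cap E|\le\tfrac12|\mathcal N(u)\cap E|+3\lambda w^{3/2}.\tag{3.1}$$
On the other hand, each $u\in S$ is happy, so $|S\cap\mathcal N(u)|\ge N/4+8w^{3/2}\log w$. Write $\Lambda=\mathcal N(0)$.

**Observation 3.1.** *Let $e\in\mathbb R^3$ be nonzero.*

(i) *If $u\in S$ is within distance $4R$ of $\Sigma$, then there are linearly independent $v_1,v_2\in\Lambda$ with $u+v_i\in S$ and $e\cdot v_i\le0$.*

(ii) *If $v_1,v_2\in\Lambda$ are linearly independent and $|e\cdot v_i|\le\frac32w^2$, then $e$ is within distance $6w^3$ of the line spanned by $v_1\times v_2$.*

For (i), apply (3.1) to $E=\{u+v:e\cdot v>0\}$, which contains at most $N/2$ nodes of $\mathcal N(u)$. More than $2w+1$ nodes of $S\cap\mathcal N(u)$ lie outside $E$, and they cannot all be on one line. For (ii), use $e\times(v_1\times v_2)=(e\cdot v_2)v_1-(e\cdot v_1)v_2$ and $|v_1\times v_2|\ge1$.

#### Contacts

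Let $\mathcal V$ be the set of primitive integer vectors of length at most $3w^2$. A point $\mathbf x\in\Sigma$ is *clear* if its distance from $S$ is at least $R$. It is a *seed* if every node within distance $2R$ of it is marked. For $\nu\in\mathcal V$, a *$\nu$-contact* of $\mathbf x$ is a node $u\in S$ with
$$|u-\mathbf x|=R,\qquad \big|u-\mathbf x-R\nu/|\nu|\big|\le7w^3 .$$

**Lemma 3.2 (Contact directions).** *A point $\mathbf x\in\Sigma$ at distance exactly $R$ from $S$ has a $\nu$-contact for some $\nu\in\mathcal V$.*

*Proof.* Let $u\in S$ be nearest to $\mathbf x$, and put $e=u-\mathbf x$. If $v\in\Lambda$ and $u+v\in S$, then $|e+v|\ge|e|$, so
$$e\cdot v\ge-\tfrac32w^2.\tag{3.2}$$
Apply both parts of Observation 3.1, and take $\nu$ parallel to $v_1\times v_2$ with $\nu\cdot e>0$. ∎

**Lemma 3.3 (Moving steps).** *Let $\nu\in\mathcal V$. Suppose that a continuous path of clear points starts at a seed, and that $\nu\cdot\mathbf x$ is constant along it. Then no point of the path has a $\nu$-contact.*

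*Proof.* Let $j=\lfloor\nu\cdot\mathbf x+R|\nu|\rfloor$. Let $\pi(\mathbf x)$ be the projection of $\mathbf x$ onto the plane $\{v:\nu\cdot v=j\}$, so that $\pi(\mathbf x)$ is within distance $1$ of $\mathbf x+R\nu/|\nu|$. Let $D(\mathbf x)$ be the closed disc of radius $8w^3$ about $\pi(\mathbf x)$ in this plane.

If a node $v$ is within distance $9w^3$ of $\pi(\mathbf x)$ and $\nu\cdot v\le j-1$, then
$$|v-\mathbf x|^2\le(R-1/|\nu|)^2+81w^6<R^2,\tag{3.3}$$
so $v\notin S$. A $\nu$-contact $u$ has $\nu\cdot u\le j$, and must therefore lie in $D(\mathbf x)$. It suffices to show that these discs avoid $S$.

The disc at the seed avoids $S$. Suppose that a later one does not, and take the first such $\mathbf x$. Then some $u\in S$ lies on the rim of $D(\mathbf x)$, and the open disc avoids $S$. Put $e=u-\pi(\mathbf x)$, and apply Observation 3.1(i) to $\nu+\delta e$ with $\delta>0$ very small.

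The resulting vectors have $\nu\cdot v_i\le0$, since these products are integers. By (3.3) they have $\nu\cdot v_i=0$, and so $e\cdot v_i\le0$. Since the open disc avoids $S$, they also have $e\cdot v_i\ge-\frac32w^2$. By Observation 3.1(ii), $e$ is within $6w^3$ of the line spanned by $\nu$. But $e$ is orthogonal to $\nu$ and has length $8w^3$, a contradiction. ∎

#### Polygons on the surface

Let $t_0=\lceil\exp(w^{182})\rceil$. All nodes in a given ball of radius $4t_0$ have first marks with probability at least $\exp(-\exp(w^{183}))$. There are more than $\exp\exp(w^{184})$ disjoint such balls centred on $\Sigma$ within distance $n/100$ of the origin. So with probability tending to $1$, one of them is entirely marked. We condition on the first marks and call its centre $\mathbf x_0$.

The plane $\Pi=\{y=h_0(x,z)\}$ has normal $\mathbf n=(w^5,-1,w^5m+w^{-5})$, of length at most $w^6$. Let $\bar\nu$ be the orthogonal projection of $\nu$ onto $\Pi$. If $\nu,\nu'\in\mathcal V$ are not parallel, then $\nu\times\nu'=(c_1,c_2,c_3)$ is a nonzero integer vector of length at most $9w^4$. Hence
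$$(\nu\times\nu')\cdot\mathbf n=w^5(c_1+mc_3)-c_2+w^{-5}c_3$$
is a nonzero integer multiple of $w^{-5}$. So $\bar\nu$ and $\bar\nu'$ span a parallelogram of area at least $w^{-11}$, and in particular $|\bar\nu|\ge w^{-14}$.

Put $\hat\nu=\bar\nu/|\bar\nu|$ and $\omega=w^{-16}$. For $\nu'\ne\pm\nu$, the angle between $\hat\nu$ and $\hat\nu'$ has sine at least $\omega$. Thus
$$\hat\nu\cdot\hat\nu'\le1-\omega^2/2\qquad\text{whenever }\nu'\ne\nu.\tag{3.4}$$

Parametrise $\Sigma$ by $\Gamma(q)=\mathbf x_0+q+(0,\psi_0(q),0)$ for $q\in\Pi$, where $\psi_0$ is $w^{-100}$-Lipschitz and $\psi_0(0)=0$. Define
$$\phi_\nu(q)=\nu\cdot(\Gamma(q)-\mathbf x_0)/|\bar\nu|,\qquad \phi=\max_{\nu\in\mathcal V}\phi_\nu .$$
Then $\phi_\nu(q)-\hat\nu\cdot q$ vanishes at $0$ and is $w^{-80}$-Lipschitz. As $\mathcal V$ contains the coordinate vectors and their negatives, $|q|/2\le\phi(q)\le2|q|$. For $q\ne0$ and $0\le\theta<1$, we also have
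$$\phi(\theta q)\le\theta\phi(q)+2w^{-80}(1-\theta)|q|<\phi(q).\tag{3.5}$$
We think of $\{\phi\le t\}$ as a polygon, and call $\{\phi=\phi_\nu=t\}$ its *$\nu$-side*.

**Lemma 3.4 (Seeds on all sides).** *For $t>0$, every side is an arc. With probability tending to $1$, for all $t\in[t_0,n/20]$ and $\nu\in\mathcal V$, the image under $\Gamma$ of the $\nu$-side contains a seed.*

*Proof.* Write $q=\rho\hat\nu+s\hat\nu^\perp$ in an orthonormal basis of $\Pi$. The curve $\{\phi_\nu=t\}$ is a graph $\rho=\rho_t(s)$. Here $\rho_t(s)$ is $2w^{-80}$-Lipschitz in $s$ and $2$-Lipschitz in $t$, and $\rho_t(0)=t+O(w^{-80}t)$.

Along this curve $\phi_{-\nu}=-t$, and each $\phi_{\nu'}$ with $\nu'\ne\pm\nu$ is strictly monotone, by the bound on the angles. So the $\nu$-side is connected. By (3.4), it contains all points of the curve with $|s|\le\omega^2t/4$.

For an integer $t\in[t_0,n/20]$, take those points of the curve for which $s$ is a multiple of $10R$ in this range. The balls of radius $3R$ about their images are disjoint in the torus. Each has second marks at all its nodes with probability at least $\exp(-w^{181})$. The probability that, for some $\nu$ and $t$, no ball is so marked is at most
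$$|\mathcal V|\sum_{t\ge t_0}\exp\big(-e^{-w^{181}}\omega^2t/(40R)\big)=o(1).$$
For real $t$, use the value of $s$ found for $\lfloor t\rfloor$. This moves the centre by at most $3$, so gives a seed. ∎

The next lemma completes the proof of Theorem 1.2(b).

**Lemma 3.5 (Takeover at the origin).** *On the event of Lemma 3.4, the origin is not in $S$.*

*Proof.* Suppose that it is. Let $q^*$ minimise $\phi$ on the closed set
$$Y=\{q\in\Pi:\operatorname{dist}(\Gamma(q),S)\le R\},$$
and put $t=\phi(q^*)$. The marked ball about $\mathbf x_0$ gives $t\ge t_0$. The origin lies on $\Sigma$, which gives $t\le n/20$. By (3.5) and continuity, $\Gamma(q)$ is clear whenever $\phi(q)\le t$. So by Lemma 3.2, $\Gamma(q^*)$ has a $\nu$-contact $u$ for some $\nu$.

We claim that $q^*$ is on the $\nu$-side. Otherwise $\phi_\nu(q^*)<t$. Put $d=\hat\nu-(1-\omega^2/4)q^*/t$, so that $|d|\le3$. For every $\nu'$ with $\phi_{\nu'}(q^*)=t$, we have by (3.4)
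$$\hat\nu'\cdot d\le-\omega^2/4+O(w^{-80}),\qquad\text{while}\qquad \hat\nu\cdot d\ge\omega^2/4-O(w^{-80}).$$
For small $s>0$, moving from $q^*$ to $q^*+sd$ therefore decreases $\phi$, and increases $\phi_\nu$ by at least $s\omega^2/5$. Consequently
$$(u-\Gamma(q^*))\cdot\big(\Gamma(q^*+sd)-\Gamma(q^*)\big)\ \ge\ \frac{R|\bar\nu|}{|\nu|}\cdot\frac{s\omega^2}5-28w^3s\ \ge\ s .$$
So for small $s$ the distance to $u$ decreases, and $q^*+sd\in Y$. This contradicts minimality and proves the claim.

The image of the $\nu$-side now joins a seed to $\Gamma(q^*)$ through clear points, with $\nu\cdot\mathbf x$ constant. This contradicts Lemma 3.3. ∎

## 4. The proof of Theorem 1.3

#### The proof of clause (a)

The coordinate planes through a node determine six closed half-neighbourhoods, each with $(w+1)(2w+1)^2$ nodes. Call the node *weak* if one of these has fewer than $(1/4+a/w)N$ nodes of some type. The expected count exceeds this number by $(1-8a+o(1))w^2$. By Hoeffding's inequality, a node is weak with probability at most $p=e^{-8cw}$. Put $D=\lceil e^{2cw}\rceil$, which is much smaller than $n$.

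Start with a one-node box at every weak node of the torus. While two boxes are within $\ell_\infty$-distance $2w$, replace them by the smallest box containing both. By induction, any $2w$ consecutive coordinate planes of a box contain a weak node of that box.

If a side of length at least $D$ ever appears, the first box with such a side has all sides at most $3D$. Cut it across its longest side into slices of thickness $2w$, and keep every second slice. This gives at least $D/(5w)$ slices, all containing weak nodes. For a fixed box these events are independent, and each has probability at most $18wD^2p<1/e$. Since $n\le e^{\sqrt D}$, such a box appears with probability at most
$$n^3(3D)^3e^{-D/(5w)}=o(1).$$

Otherwise the merging ends with boxes of side less than $D$, no two of which meet the same neighbourhood. A node outside the boxes is not weak, and one of its six half-neighbourhoods avoids them all. So the complement of the boxes is stable for both types. The origin can lie in a box only if there is a weak node within $\ell_\infty$-distance $D$, and this has probability at most $(2D+1)^3p=o(1)$. ∎

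#### The proof of clause (b)

Use the marks and the surface of Section 3. A point of $\Sigma$ is a seed with probability at least $\exp(-w^{181})$. As $n\ge\exp(w^{200})$, there is a seed with probability tending to $1$.

If there is a seed and the origin is in $S$, then by connectedness some $\mathbf x\in\Sigma$ is at distance exactly $R$ from $S$. Let $u\in S$ be nearest to $\mathbf x$, and put $e=u-\mathbf x$.

The vectors $v\in\Lambda$ with $|e\cdot v|\le\frac32w^2$ lie in a plane, since three independent ones would give $|e|\le14w^4$ by Cramer's rule. There are therefore at most $(2w+1)^2$ of them. By central symmetry, at most $N/2+(2w+1)^2/2$ vectors of $\Lambda$ satisfy (3.2). Now (3.1) gives
$$|S\cap\mathcal N(u)|\le N/4+(1+o(1))w^2<N/4+8aw^2\le\tau_\alpha N .$$
So $u$ is unhappy in a final configuration, which is impossible. ∎

## 5. Deferred proofs

### 5.1. The proof of Lemma 2.2

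The event is local, so we may work with independent types on $\mathbb Z^3$. By translation we take $j=k_0=p_0=0$.

#### The construction

We define $P$ together with its scaled slope $V$, starting from $P(0)=0$ and $V(0)=-\lambda^2$. There are $\lambda^3$ *epochs*, each of $\ell$ steps. Let $b=2r+2$, and let $B\ge100$ be a constant to be chosen below.

In the epoch starting at $s$ we run two *trials*, $\iota=0$ and $\iota=1$, from the same values $P(s),V(s)$. For $s\le k<s+\ell$, trial $\iota$ sets
$$V(k+1)=V(k)+\frac\ell\mu\big(\zeta(k)-2\epsilon\big)-\frac{\iota B}\ell,\qquad P(k+1)=P(k)+\frac{V(k+1)}\ell.\tag{5.1}$$
Here $\zeta(k)=-3\sigma\lambda$ for $k<s+b$, and otherwise
$$\zeta(k)=\xi(k,\bar P(k)),\qquad \bar P(k)=P(k-b)+\frac b\ell V(k-b).$$
We keep the trial with the larger value of $V(s+\ell)$. Trial $1$ gives up some slope in order to explore different nodes, and we shall show that this sometimes pays.

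#### Fluctuations within an epoch

Let $\mathcal F_k$ be generated by the types of the nodes with $x<mk-w$. For fixed $p$, the variable $\xi(k,p)$ is independent of $\mathcal F_k$. It is $\mathcal F_{k+b}$-measurable because $mb>2w$. Inductively, $P(s)$ and $V(s)$ are $\mathcal F_{s+b}$-measurable, and in each trial $\bar P(k)$ is $\mathcal F_k$-measurable. So for $k\ge s+b$, given $\mathcal F_k$, the variable $\zeta(k)$ is centred and sub-Gaussian with parameter $O(\sigma)$.

Condition on $\mathcal F_{s+b}$. Write $t=(k-s)/\ell$, and in trial $\iota$ put
$$Z_\iota(k)=\frac\ell\mu\sum_{s+b\le i<k}\zeta(i).$$
Since $\epsilon\ell^2/\mu=O(\lambda^{-1})$ and $b\sigma\lambda\ell/\mu=O(\lambda^{-7})$, we have
$$V(k)=V(s)+Z_\iota(k)-\iota Bt+o(1),\tag{5.2}$$
with a deterministic error term.

Split the sum according to the residue of $i$ modulo $b$. This expresses $Z_\iota$ as an average of $b$ martingales, each with at most $\ell/b$ increments of sub-Gaussian parameter $O(b\ell\sigma/\mu)$. Our scales satisfy
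$$(\ell/b)(b\ell\sigma/\mu)^2=O(\sigma^2\ell^3/r^3)=O(1).$$
The maximal form of Azuma's inequality gives each martingale a Gaussian tail, and convexity of $x\mapsto e^{cx^2}$ passes this to their average. Thus, for absolute constants $c,C>0$,
$$\mathbf P\big(\max_k|Z_\iota(k)|>x\big)\le Ce^{-cx^2}.\tag{5.3}$$
The same bound holds under any product measure on the types, once each $\zeta(i)$ is centred at its conditional mean.

#### The gain from choosing

We claim that there is a constant $c_0>0$ such that
$$\mathbf E\big[V(s+\ell)-V(s)\mid\mathcal F_{s+b}\big]\ge c_0\quad\text{whenever }|V(s)|\le\lambda^5.\tag{5.4}$$
Write $Z_\iota$ for $Z_\iota(s+\ell)$. By (5.2), the increment is $Z_0+(Z_1-Z_0-B)_++o(1)$, and $Z_0$ has mean zero. So it is enough to bound below the probability of
$$\mathcal E=\{Z_1-Z_0\ge B+1\}.$$

We do this by a change of measure. Let $L(k)=P(s)+tV(s)$ for real $k$. Let $U$ be the set of nodes $(x,y,z)$ for which, with $k=x/m$,
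$$0.9\le t\le1,\qquad |z+k|\le2w,\qquad -B\le y/w-L(k)\le-B/10 .$$
None of these nodes has been conditioned on, and $|U|=O(B\lambda^{16}w^3)$.

Let $\mathbf Q$ be the measure obtained by raising the probability of type $\beta$ by $\delta$ at each node of $U$. We choose $\delta$ so that $(\ell/\mu)\xi(k,p)$ has mean $20B/\ell$ when $\mathcal N^-(\langle k,p\rangle)\subseteq U$. Then $\delta=O(B\lambda^{-8}w^{-3/2})$, and so
$$\mathbf E\big[(d\mathbf Q/d\mathbf P)^2\big]\le(1+5\delta^2)^{|U|}\le e^{O(B^3)}.\tag{5.5}$$

Under $\mathbf Q$, each $Z_\iota(k)$ is a centred sum satisfying (5.3), plus a drift. The drift at step $k$ lies in $[0,20B/\ell]$. It is $0$ if the neighbourhood of $\langle k,\bar P(k)\rangle$ misses $U$, and $20B/\ell$ if that neighbourhood lies in $U$.

Fix $B$ so large that, with $\mathbf Q$-probability at least $1/2$, both centred sums stay within $B/100$ of zero. We work on that event. Summing (5.2) shows that $\bar P(k)-L(k)$ is within $B/50$ of $-\iota Bt^2/2$, apart from a nonnegative contribution of the drift. There is no drift before $t=0.9-o(1)$, so this contribution is at most $(0.1+o(1))B$. Since $|V(s)|\le\lambda^5$, the line $L$ varies by $o(1)$ across a neighbourhood.

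In trial $0$, induction on $k$ shows that $|\bar P(k)-L(k)|\le B/50$ and that no neighbourhood meets $U$. This trial has no drift. In trial $1$ we have
$$-0.52B\le\bar P(k)-L(k)\le-0.28B\qquad(0.9\le t\le1).$$
For all but $O(r)$ of these values of $k$ the neighbourhood lies in $U$, so the total drift is $(2+o(1))B$. Hence $Z_1-Z_0\ge1.9B$.

We have shown that $\mathbf Q(\mathcal E)\ge1/2$. By (5.5) and the Cauchy–Schwarz inequality, $\mathbf P(\mathcal E)\ge e^{-O(B^3)}$. This proves (5.4).

#### Checking the conditions

By (5.2) and (5.3), it is overwhelmingly likely that in every epoch $V$ stays within $2\lambda$ of its starting value. Then $|V|\le\lambda^2+2\lambda^4\le\lambda^5$ throughout, which is (C2). Also $P(\ell)\le-\lambda^2+2\lambda\le-1$.

By (5.3), the changes of $V$ over successive epochs have uniformly Gaussian conditional tails. By (5.4) and Azuma's inequality, it is therefore overwhelmingly likely that
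$$V(i\ell)\ge-\lambda^2+c_0i-\lambda^{5/2}\qquad(0\le i\le\lambda^3).$$
In that case $P(\lambda^3\ell)\ge\sum_{i<\lambda^3}(c_0i-2\lambda^{5/2})>0$, which completes (C1).

Finally, it is overwhelmingly likely that all nodes within distance $w^2$ of the origin are regular. By (5.1),
$$\mu\Delta P(k)=\zeta(k)-2\epsilon-\iota B\mu/\ell^2 ,$$
and this is $O(\sigma\lambda)$ by (2.1). So $|P(k)-\bar P(k)|\le b^2\max|\Delta P|=O(\sigma\lambda)$. Using (2.1) again, we obtain
$$\zeta(k)\le\xi(k,P(k))+O((\sigma\lambda)^{3/2})\le\xi(k,P(k))+\epsilon .$$
This also holds in the first $b$ steps of an epoch, where $\zeta(k)=-3\sigma\lambda$. Condition (C3) follows. ∎

### 5.2. The proof of Lemma 2.3

We adapt the argument of [DDGHS] to the torus. For $q=(q_1,q_2)$, let
$$\Psi(q,t)=\big(w^{200}q_1,\ \ h_0(w^{200}q)+w^{100}t,\ \ w^{200}q_2\big).$$
This linear map has integer coefficients, and its inverse has norm at most $w^{-90}$. Call a *site* $s\in\mathbb Z^3$ *closed* if $\Psi(s+[-1,1]^3)$ contains a node which is not good. The set of closed sites has period $n$ in each coordinate, and each site is closed with the same probability $p=o(1)$. In a set of sites of $\ell_\infty$-diameter at most $\sqrt n$, those in one residue class modulo $5$ are closed independently.

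A *path* is a sequence of distinct sites in which consecutive sites are at $\ell_\infty$-distance $1$. It is *heavy* if at least a third of its sites are closed. For $i\le\sqrt n$, the probability that a heavy path of $i$ sites ends at a given site is at most $(52p^{1/375})^i$. So with probability tending to $1$:

- no heavy path of at most $\sqrt n$ sites ends at $(0,0,1)$;
- there is no heavy path anywhere with between $\sqrt n/3$ and $\sqrt n$ sites.

The second statement uses a union bound over $n^3$ endpoints. A longer heavy path can be cut into pieces of these lengths, one of which is heavy. So no heavy path ends at $(0,0,1)$.

Allow a move from $(q,t)$ to $(q,t+1)$ when $(q,t)$ is closed. Always allow a move from $(q,t)$ to $(q',t-1)$ when $\|q'-q\|_\infty\le1$. Let $f(q)$ be the supremum of the $t$ for which $(q,t)$ can be reached from the level $t=0$.

A path of moves from that level to $(0,0,1)$ would move upwards from half of its sites, and so would be heavy. Together with the downward moves, this shows that $f(0)=0$, and that $f$ is finite and $1$-Lipschitz for the $\ell_\infty$-norm. By maximality, no site $(q,f(q))$ is closed.

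Extend $f$ to $\mathbb R^2$ with the same Lipschitz constant, and put $\psi(x,z)=w^{100}f(w^{-200}x,w^{-200}z)$. Then $\Sigma$ is the image under $\Psi$ of the graph of $f$. Each point of this graph is within $\ell_\infty$-distance $1/2$ of a site which is not closed. By the bound on $\Psi^{-1}$, every node within distance $w^{80}$ of $\Sigma$ is good. ∎

## References

[AL] M. Aizenman and J. L. Lebowitz, Metastability effects in bootstrap percolation, *J. Phys. A* 21 (1988), 3801–3813.

[BEL] G. Barmpalias, R. Elwes and A. Lewis-Pye, Unperturbed Schelling segregation in two or three dimensions, *J. Stat. Phys.* 164 (2016); arXiv:1504.03809.

[BIKK] C. Brandt, N. Immorlica, G. Kamath and R. Kleinberg, An analysis of one-dimensional Schelling segregation, *STOC* 2012.

[DDGHS] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow, Lipschitz percolation, *Electron. Commun. Probab.* 15 (2010), 14–21.

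[DJS] P. Dondl, M. Jesenko and M. Scheutzow, Pinning of interfaces in a random medium with zero mean, arXiv:2002.00800.

[DS] R. Durrett and J. E. Steif, Fixation results for threshold voter systems, *Ann. Probab.* 21 (1993), 232–247.

[GH] J. Gravner and A. E. Holroyd, Polluted bootstrap percolation with threshold two in all dimensions, arXiv:1705.01652.

[HS] N. Holden and S. Sheffield, Scaling limits of the Schelling model, arXiv:1802.03346.

[IKLZ] N. Immorlica, R. Kleinberg, B. Lucier and M. Zadomighaddam, Exponential segregation in a two-dimensional Schelling model with tolerant individuals, *SODA* 2017.

[LO] A. I. Larkin and Yu. N. Ovchinnikov, Pinning in type II superconductors, *J. Low Temp. Phys.* 34 (1979), 409–428.

[OF1] H. Omidvar and M. Franceschetti, Evolution and limiting configuration of a long-range Schelling-type spin system, arXiv:1804.00358.

[OF2] H. Omidvar and M. Franceschetti, Improved intolerance intervals and size bounds for a Schelling-type spin system, arXiv:1811.10677.

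[S] T. C. Schelling, Models of segregation, *Amer. Econ. Rev.* 59 (1969), 488–493.
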